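# Refutation Characterizes Interaction-Grounded Learning with Personalized Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL) with personalized reward, a learner maximizes a reward that it never sees, using feedback whose meaning varies with the context. Existing algorithms first learn to decode the reward, so their guarantees begin only after $\log|\Phi|$ rounds, where $\Phi$ is the decoder class. We show that the cost of IGL is set by an easier task. Let $m(\Lambda)$ be the number of examples needed to tell correctly labeled feedback from randomly labeled feedback with error $e^{-\Lambda}$. For every decoder class and every finite reward class $\mathcal F$, we obtain regret
$$\tilde O\Big(\inf_{\Lambda\ge2}\Big\{\frac{T\log|\mathcal F|}{\Lambda}+m(\Lambda)\Big\}\Big).$$
Conversely, for every decoder class the minimax regret is linear up to horizon $m(2)$. The upper bound requires the guaranteed reward of the best action to exceed twice the bound on the average reward, and the factor two is sharp. For lookup-table decoders with $D$ entries, the minimax regret is $\tilde\Theta(\sqrt{T\log|\mathcal F|}+(DT\log|\mathcal F|)^{1/3})$. A good policy can therefore be found in about $\sqrt D$ rounds, although decoding takes $\Omega(D)$.

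## 1 Introduction

A recommender system or chatbot rarely observes whether its user is satisfied. It observes clicks, ratings or text, and different users mean different things by them. IGL (Xie et al., 2021) models learning from such feedback, and Maghakian et al. (2023) introduced its personalized version. Zhang et al. (2024) gave the first guarantee for that version, a regret bound of $\tilde O(T^{2/3}\log^{1/3}(|\mathcal F||\Phi|))$.

Their method builds a reward estimator and then optimizes it. Its bound is vacuous until $T$ exceeds $\log|\Phi|$, and personalization makes this number large. If each user may give each word a private meaning, then $\log|\Phi|$ is proportional to the number of user–word pairs. However, the learner is only asked to act well, which raises the following question.

> *Must a learner be able to decode the feedback in order to learn from it? If not, which property of the decoder class sets the cost of learning?*

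**Contributions.** We show that decoding is unnecessary, and that the relevant property is the *refutation complexity* $m(\Lambda)$. Section 3 gives an algorithm (Theorem 1) and a lower bound (Theorem 2), both valid for every decoder class. Together they identify $m_\Phi=m(2)$ as the horizon at which learning becomes possible, up to factors of $\log|\mathcal F|$ and $\log T$. Section 4 derives the following rates, where $L=\log(2|\mathcal F|T)$ and all rates are capped at $T$.

| Decoder class | $m(\Lambda)$ | Regret |
|---|---|---|
| Arbitrary | $O(m_\Phi\Lambda)$ | $\tilde O(\sqrt{m_\Phi TL})$ and $\Omega(m_\Phi)$ |
| VC dimension $d$ | $O(d+\Lambda)$ | $\tilde O(\sqrt{TL}+d)$ |
| Lookup tables with $D$ entries | $O(\sqrt{D\Lambda}+\Lambda)$ | $\tilde\Theta(\sqrt{TL}+(DTL)^{1/3})$ |
| A private threshold per user on an $M$-point scale | $O(M^2\Lambda)$ | $\tilde\Theta(M\sqrt{TL})$ |

The upper bound strengthens the identifiability condition of Zhang et al. (2024) by less than a factor of two. This costs nothing for deterministic rewards, and Theorem 4 shows that it is necessary for the characterization.

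Our results are statistical: the algorithm is not computationally efficient, and its dependence on the number of actions is not optimized. For an arbitrary class, the lower bound matches the time needed to learn. The full regret curve is matched for the last two rows.

### 1.1 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021, 2022) and Hu et al. (2024) study feedback whose meaning does not depend on the context. Maghakian et al. (2023) and Zhang et al. (2024) handle context dependence by inverse kinematics, that is, by predicting the action from the feedback. Zhang et al. (2026) extend this approach to episodic MDPs with $\tilde O(T^{3/4})$ regret. The guarantees in this line pay for learning a decoder. Generic bounds for hidden rewards (Foster et al., 2023) likewise pay for estimating the observation model.

**Refutation and testing with few samples.** Refutation was connected to learning by Daniely et al. (2014), Vadhan (2017), and Kothari and Livni (2018). The last two papers turn a refuter into a weak learner by a hybrid argument and then boost it, at polynomial cost. Lemma 2 is a high-confidence version of their first step, and we never boost. Sample sizes below the dimension were studied for weak learning by Goldman et al. (1995). Kong and Valiant (2018) and Kong et al. (2020) use such samples to estimate the value of the best predictor or policy. Here we find the policy itself.

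**Techniques.** Our outer loop follows policy and regressor elimination (Dudík et al., 2011; Agarwal et al., 2012). Lemma 1 uses the coordinatewise comparison of channels familiar from strong data-processing inequalities (Polyanskiy and Wu, 2017). Lemma 3 is defensive forecasting (Vovk et al., 2005). Our tests extend the action centering used in semiparametric bandits (Krishnamurthy et al., 2018). Theorem 4 is inspired by the fact that identifying a two-component mixture can require three draws per group (Vandermeulen and Scott, 2019).

## 2 Preliminary

**Problem setup.** In each of $T\ge2$ rounds, the learner sees a context $x_t\in\mathcal X$, drawn i.i.d. from an unknown distribution $\mathcal D$, and picks an action $a_t\in[K]$, where $K\ge2$. A hidden reward $r_t\sim\mathrm{Ber}(f^\star(x_t,a_t))$ is drawn, and the learner sees only feedback $y_t\in\mathcal Y$. The sets $\mathcal X$ and $\mathcal Y$ are finite but arbitrarily large. The three assumptions below are those of Zhang et al. (2024).

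**Assumption 1 (Feedback dependence).** Given $(x,a,r)$, the feedback has an unknown law $Q_r(\cdot|x)$ that does not depend on $a$.

We call $\nu=(\mathcal D,Q_0,Q_1)$ a *source*. Given a class $\Phi\subseteq\{0,1\}^{\mathcal X\times\mathcal Y}$, the source is *decodable* if some $\phi\in\Phi$ satisfies $\phi(x,y)=r$ whenever $\mathcal D(x)Q_r(y|x)>0$.

**Assumption 2 (Realizability).** The learner knows $\Phi$ and a finite class $\mathcal F\ni f^\star$, and the source is decodable.

**Assumption 3 (Identifiability).** For every $x$, we have $\sum_af^\star(x,a)\le\alpha$ and $\max_af^\star(x,a)\ge\theta$. The constants $\alpha<K/2$ and $\theta>\alpha/(K-\alpha)$ are known.

We assume that these conditions can be met, so a decodable source exists and $\theta\le\min\{1,\alpha\}$. We discard the members of $\mathcal F$ that violate Assumption 3. In Sections 3.1–3.3 we also assume
$$\mu:=\theta-2\alpha/K>0 .$$
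For deterministic rewards one can take $\theta=1$, and this is automatic.

**Regret.** Let $\pi_f(x)$ be the greedy action of $f$, with ties broken in a fixed way. The regret is
$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T\big(f^\star(x_t,\pi_{f^\star}(x_t))-f^\star(x_t,a_t)\big).$$

**Refutation complexity.** A law of $(x,y,r)$ is *planted* if, for some decodable source, $x\sim\mathcal D$, the label $r$ is an independent fair bit, and $y\sim Q_r(\cdot|x)$. It is *null* if $r$ is a fair bit independent of $(x,y)$.

**Definition 1.** For $\Lambda\ge2$, let $m(\Lambda)$ be the least number of i.i.d. examples from which some randomized test accepts every planted law and rejects every null law, each with probability at least $1-e^{-\Lambda}$. Write $m_\Phi=m(2)$.

The function $m$ is nondecreasing, and majority voting gives $m(\Lambda)=O(m_\Phi\Lambda)$. A planted law is pointwise at most twice the null law with the same marginal on $(x,y)$. Hence $1-e^{-\Lambda}\le2^{m(\Lambda)}e^{-\Lambda}$, which gives $m(\Lambda)\ge\Lambda$.

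**Other notations.** Put $\gamma=\mu/K$, $L=\log(2|\mathcal F|T)$ and $\bar f(x)=\frac1K\sum_af(x,a)$. Then $\gamma\le\bar f(x)\le\frac12$ for $f\in\mathcal F$. A *score* is a function $\psi:\mathcal X\times\mathcal Y\to[-1,1]$. We write $Q_r\psi(x)$ for its mean under $Q_r(\cdot|x)$, and $e_a$ for a standard basis vector. The notation $\tilde O$ hides powers of $\log T$ and factors depending on $(K,\alpha,\theta)$.

## 3 Methodology

Section 3.1 turns a refuter into scores that are faintly correlated with the reward. Section 3.2 shows that such scores suffice to reject wrong reward functions. Section 3.3 gives the algorithm, and Section 3.4 the converse. The proofs are in the appendices.

### 3.1 Score Construction via Uniform Exploration

#### 3.1.1 Inverse Kinematics as Label Noise

A refuter needs reward labels, which we do not have. Fix a guess $g\in\mathcal F$. After playing a uniform action, draw a *pseudo-label* $b\in\{\pm1\}$ with
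$$\mathbb E[b\mid x,a]=\gamma\,\frac{K\,\mathbb 1\{a=\pi_g(x)\}-1}{g(x,\pi_g(x))-\bar g(x)} .$$
The denominator is at least $\mu$, so this mean lies in $[-1,1]$.

Suppose that $g=f^\star$. Let $\mathsf P_\nu$ be the law of $(x,y,b)$, and let $\mathbb E_{\rm u}$ denote expectation under it. Then $\mathbb E[b|x]=0$ and $\mathbb E[br|x]=\gamma$, and $b$ is independent of $y$ given $(x,r)$. Consequently, every score satisfies
$$\mathbb E_{\rm u}[b\psi\mid x]=\gamma(Q_1\psi-Q_0\psi),\qquad \mathbb E_{\rm u}[\psi^2\mid x]\ge\gamma(Q_0\psi^2+Q_1\psi^2).\tag{1}$$

Let $\mathsf U_\nu$ be $\mathsf P_\nu$ with $b$ replaced by an independent fair sign. A particular refuter may fail after a single wrong label. Nevertheless, this noise increases the refutation complexity by only a constant factor.

**Lemma 1.** Let $n=\lceil8m(\Lambda)/\gamma^4\rceil$. There is a $[0,1]$-valued test $\chi$ on $n$ examples, depending only on $(g,\Phi,\Lambda,\gamma)$, such that every decodable source satisfies
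$$\mathbb E_{\mathsf P_\nu^n}[1-\chi]+\mathbb E_{\mathsf U_\nu^n}[\chi]\le3e^{-\Lambda/2}.$$

#### 3.1.2 Learning a Score from a Test

**Lemma 2.** Let $\Lambda\ge1000$, and let $n$ be as in Lemma 1. There is a procedure that, for every decodable source, maps $2n$ examples from $\mathsf P_\nu$ to a score $\psi$ satisfying
$$\mathbb E_{\rm u}[b\psi-\psi^2/8]\ge\frac{\Lambda}{64n}$$
with probability at least $1-e^{-\Lambda/1000}$.

The advantage $\Lambda/n$ may be tiny. The exponentially small failure probability is what we need, because it lets us apply the lemma to exponentially many subsamples of one dataset.

#### 3.1.3 Merging Scores

With personalized feedback, a score can be helpful on some contexts and misleading on others. We therefore merge many scores into one that is calibrated on many regions.

Suppose that each of $N$ rounds uses a uniform action with probability $\xi(x)>0$. A *check* is a pair $(w,k)$, where $0\le w(x)\le\xi(x)$, and $k(x,y,v)\in[-\frac14,\frac14]$ is continuous in $v\in[-1,1]$.

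**Lemma 3.** Fix finitely many checks, with positive prior weights $\omega$ summing to one. There is a procedure that computes a score $\psi_t$ from the first $t-1$ rounds and has the following property when $g=f^\star$. With probability at least $1-T^{-3}$, every check satisfies
$$\sum_{t=1}^N\mathbb E_{\rm u}\big[w\,((b-\psi_t)k_t-8k_t^2)\big]\le2\log(1/\omega)+3\log T,$$
where $k_t(x,y)=k(x,y,\psi_t(x,y))$.

### 3.2 Testing Reward Functions without Decoding

For any score,
$$\mathbb E[\psi\mid x,a]=Q_0\psi(x)+f^\star(x,a)\,\big(Q_1\psi(x)-Q_0\psi(x)\big).\tag{2}$$
Thus a function of the action that is orthogonal to the constants and to $f^\star(x,\cdot)$ is uncorrelated with every score. This gives a test that is valid however poor the score is.

Fix a policy $p$. At each context, regress $g(x,\cdot)$ on a constant and $f(x,\cdot)$ by least squares with weights $p(\cdot|x)$. Call the residual $\rho_{g,f}(x,\cdot)$, and put
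$$\Gamma_{g,f}(x)=\sum_ap(a|x)\rho_{g,f}(x,a)^2 .$$
For an ordered pair $P=(f,f')$, define
$$d_P(x)=f(x,\pi_f(x))-f(x,\pi_{f'}(x)),\qquad \underline p_P(x)=\min\{p(\pi_f(x)|x),\,p(\pi_{f'}(x)|x)\}.$$
The next lemma says that when two functions disagree about what to do, at least one of them leaves a residual.

**Lemma 4.** Suppose that $p\ge\varepsilon/K$ everywhere. Then for all $g,f,f'\in\mathcal F$, at every context,
$$\max\{\Gamma_{g,f},\Gamma_{g,f'}\}\ge\frac{\mu^2}{128}\min\Big\{\frac\varepsilon K,\ \underline p_Pd_P^2\Big\},\qquad P=(f,f').$$

A standard covering policy keeps $\underline p_P$ from being too small.

**Lemma 5.** Let $\mathcal V\subseteq\mathcal F$ be nonempty, $\varepsilon\le\frac12$ and $N\ge6L/\varepsilon$. From $N$ contexts one can compute a policy $p$ that plays uniformly with probability $\varepsilon$ and otherwise follows a mixture of $\{\pi_f:f\in\mathcal V\}$. With probability at least $1-T^{-3}$, it satisfies $\mathbb E[1/p(\pi_f(x)|x)]\le8K$ for all $f\in\mathcal V$.

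### 3.3 On-Policy Algorithm

It remains to decide where to explore. Each pair of candidates disagrees on its own region of contexts, and the feedback may be hard to interpret precisely there. Exploring each region separately is too expensive. We instead explore the most spread-out mixture of the unresolved regions. Every mixture that remains unresolved afterwards has little overlap with it, which can happen only logarithmically many times.

**Algorithm 1 (IGL by refutation).** Start with $\mathcal V=\mathcal F$. For $\varepsilon=\frac12,\frac14,\dots$, run the following *epoch* with
$$\Lambda=\frac{2^{27}L}{\mu\varepsilon},\quad n=\Big\lceil\frac{8m(\Lambda)}{\gamma^4}\Big\rceil,\quad N=\frac{64n}\varepsilon,\quad B=\frac{16}\varepsilon,\quad\eta=\frac{\mu^2\varepsilon}{2^{13}K}.$$
Stop after $T$ rounds in total. If $\mathcal V$ becomes empty, play arbitrarily.

1. Follow any $\pi_f$ with $f\in\mathcal V$ for $2N$ rounds. Compute $p$ from the first $N$ contexts by Lemma 5. Let $\hat{\mathbb E}$ be the empirical mean over the other $N$ contexts.

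2. For $P\in\mathcal V^2$, put $\tilde s_P=d_P\,\mathbb 1\{\underline p_Pd_P\ge\varepsilon/(16K)\}$. Call $P$ *open* if $\hat{\mathbb E}\tilde s_P\ge\varepsilon$ and both its members are still in $\mathcal V$. Its *region* is $s_P=\varepsilon\tilde s_P/\hat{\mathbb E}\tilde s_P$. For a $B$-tuple $I$ of open pairs, with repetition allowed, put $s_I=\frac1B\sum_{P\in I}s_P$.

3. While some pair is open, run a *phase* of four steps.

   **Design.** Choose the tuple $I^*$ that minimizes $\Psi(s_I)$, where $\Psi(s)=\hat{\mathbb E}[\frac s\varepsilon\log\frac s\varepsilon]$. Put $\xi=\max\{\varepsilon,s_{I^*}\}$ and $o_I=\min\{s_I,s_{I^*}\}$. In the next two steps, explore uniformly with probability $\xi(x)$ and follow $p$ otherwise.

   **Train** ($N$ rounds). For each $g\in\mathcal V$ and each tuple $I$, keep each exploration round with probability $o_I(x)/\xi(x)$. Apply Lemma 2 to the first $2n$ kept rounds to obtain $\psi_{g,I}$. If too few are kept, set $\psi_{g,I}=0$.

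   **Merge** ($N$ rounds). For each $g$, apply Lemma 3 to the checks $(o_I,\psi_{g,I}/128)$ for all tuples $I$, and $(\varepsilon s_P,-v/32)$ for all open $P$. Spread prior weight $\frac12$ uniformly over each family. Let $\psi_g$ be the average of the $N$ resulting scores.

   **Test** ($N$ rounds of $p$). For each $g$ and each open $P=(f,f')$, split $s_P=s^f+s^{f'}$ by giving each context to the member with the larger $\Gamma_{g,\cdot}$. Put $h=\eta s^f\rho_{g,f}/\Gamma_{g,f}$, with $h=0$ where $s^f=0$. Remove $f$ from $\mathcal V$ at the end of the phase if
   $$\sum_t\log\big(1+h(x_t,a_t)\psi_g(x_t,y_t)\big)\ge4L .$$
   Treat $f'$ in the same way.

**Lemma 6.** Suppose that $f^\star\in\mathcal V$ at the start of a phase. With conditional probability $1-O(T^{-3})$, the function $f^\star$ is not removed, and every tuple $I$ with $\mathbb E[o_I]\ge\varepsilon/16$ contains a pair that loses a member.

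**Theorem 1.** Under Assumptions 1–3 with $\mu>0$, Algorithm 1 guarantees
$$\mathbf{Reg}=O\left(\inf_{\Lambda\ge2}\left\{\frac{TL}{\mu\Lambda}+\frac{K^4}{\mu^4}\,m(\Lambda)\log^2T\right\}\right).$$
In particular, $\mathbf{Reg}=\tilde O(\sqrt{m_\Phi TL})$.

### 3.4 Lower Bound

**Theorem 2.** Fix any class $\Phi$, and let $\mathcal F=\{\theta e_1,\theta e_2\}$, with both functions constant in $x$. Every algorithm has $\mathbf{Reg}=\Omega(\theta\min\{T,m_\Phi\})$ on some instance satisfying Assumptions 1–3.

For every decoder class, the minimax regret is thus linear when $T\le m_\Phi$. If $\mu>0$, it is at most $\varepsilon T$ once $T$ reaches $\tilde O(m_\Phi L/\varepsilon^2)$.

## 4 Examples

Given a map $\tau:\mathcal X\times\mathcal Y\to[D]$, the *lookup tables* are the decoders $\beta\circ\tau$ with $\beta:[D]\to\{0,1\}$ arbitrary. For example, the *token* $\tau(x,y)$ may be a user–word pair. For $\mathcal Y=[M]$, the *private thresholds* are the decoders $\mathbb 1\{y>\beta(x)\}$ with $\beta:\mathcal X\to[M-1]$ arbitrary. For $M\ge3$, their VC dimension grows with the number of users.

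**Proposition 1.** We have $m(\Lambda)=O(d+\Lambda)$ for classes of VC dimension $d$, $m(\Lambda)=O(\sqrt{D\Lambda}+\Lambda)$ for lookup tables, and $m(\Lambda)=O(M^2\Lambda)$ for private thresholds.

Optimizing $\Lambda$ in Theorem 1 gives the upper bounds listed in Section 1. When $|\mathcal F|>T$ and the reward constraints allow near-ties, the last two are optimal up to powers of $\log T$.

**Theorem 3.** Suppose that $\theta<\min\{1,\alpha/2\}$, and let $G\ge1$ and $M,D\ge2$ be integers. There is a constant $c>0$, depending only on $(\alpha,\theta)$, and there are problems with $\log|\mathcal F|\le G\log(T+1)$ whose minimax regret is at least

- $c\min\{T,M\sqrt{GT}\}$ for private thresholds;
- $c\min\{T,\sqrt{GT}+(DGT)^{1/3}\}$ for lookup tables.

**Learning without decoding.** Group the $D$ tokens into pairs, and let a hidden fair coin decide which token of each pair means success. Each round uses a uniformly random pair. After $T$ rounds, the next pair is new with probability $1-O(T/D)$. Its token then carries no information about the reward, even given all past rewards. So for $\sqrt D\,\mathrm{polylog}\,D\ll T\ll D$ and fixed $|\mathcal F|$, Algorithm 1 has regret $o(T)$, while almost all feedback is undecodable by any method.

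Finally, the condition $\mu>0$ cannot be weakened.

**Theorem 4.** Let $\alpha/(K-\alpha)<\theta\le2\alpha/K$. For all large $D$, there is a lookup-table problem with $|\mathcal F|=2$ and $m_\Phi=O(\sqrt D)$ whose minimax regret is at least $\theta T/4$ for all $T\le c_\theta D^{2/3}$.

We leave open which quantity replaces $m_\Phi$ in this range.

## References

- Agarwal, Dudík, Kale, Langford, Schapire (2012). Contextual bandit learning with predictable rewards. AISTATS.
- Daniely, Linial, Shalev-Shwartz (2014). From average case complexity to improper learning complexity. STOC.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang (2011). Efficient optimal learning for contextual bandits. UAI.
- Foster, Foster, Golowich, Rakhlin (2023). On the complexity of multi-agent decision making. arXiv:2305.00684.
- Goldman, Kearns, Schapire (1995). On the sample complexity of weakly learning. Information and Computation.
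- Hu, Farnia, Leung (2024). An information theoretic approach to interaction-grounded learning. arXiv:2401.05015.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. NeurIPS.
- Kong, Valiant, Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. AISTATS.
- Kothari, Livni (2018). Agnostic learning by refuting. arXiv:1709.03871.
- Krishnamurthy, Wu, Syrgkanis (2018). Semiparametric contextual bandits. ICML.
- Maghakian, Mineiro, Panaganti, Rucker, Saran, Tan (2023). Personalized reward learning with interaction-grounded learning (IGL). arXiv:2211.15823.
- Polyanskiy, Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
- Vadhan (2017). On learning vs. refutation. COLT.
- Vandermeulen, Scott (2019). An operator theoretic approach to nonparametric mixture models. Annals of Statistics.
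- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Xie, Langford, Mineiro, Momennejad (2021). Interaction-grounded learning. arXiv:2106.04887.
- Xie, Saran, Foster, Molu, Momennejad, Jiang, Mineiro, Langford (2022). Interaction-grounded learning with action-inclusive feedback. arXiv:2206.08364.
- Zhang, Zhang, Luo, Mineiro (2024). Provably efficient interactive-grounded learning with personalized reward. arXiv:2405.20677.
- Zhang, Zhang, Luo, Mineiro (2026). Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307.

## A Proofs in Section 3.1

We use the following inequality several times. Let $X_1,\dots,X_N\in[-\frac12,\frac12]$ be adapted, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-\delta$,
$$\sum_t\log(1+X_t)\ge\sum_t\mathbb E_t[X_t-2X_t^2]-\log(1/\delta).\tag{3}$$
Indeed, $(1+X)^{-1}\le1-X+2X^2$, so $\prod_t(1+X_t)^{-1}\exp(\mathbb E_t[X_t-2X_t^2])$ is a supermartingale. Markov's inequality gives (3).

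### Proof of Lemma 1

The sample space is finite, and the sum of the two errors is affine in $\chi$. By the minimax theorem, it suffices to bound the optimal average error under each finitely supported prior on $\nu$. That error is $\sum\min\{\bar{\mathsf P},\bar{\mathsf U}\}$, where $\bar{\mathsf P}$ and $\bar{\mathsf U}$ are the prior mixtures of $\mathsf P_\nu^n$ and $\mathsf U_\nu^n$. It is at most the affinity $\mathrm{Aff}(\bar{\mathsf P},\bar{\mathsf U})=\sum\sqrt{\bar{\mathsf P}\bar{\mathsf U}}$.

Write $z=(x_i,y_i)_{i\le n}$. Let $\mathbb P$ be the joint law of $z$ and the hidden rewards under the prior. Let $\mathbb U$ have the same marginal on $z$, with the $r_i\sim\mathrm{Ber}(\bar g(x_i))$ independent given $z$. Put $\lambda=\gamma^4$, and consider two channels applied to $r_i$, where $\bar g=\bar g(x_i)$.

- Channel $\mathsf B$ outputs a sign with mean $\gamma(r_i-\bar g)/(\bar g(1-\bar g))$. This is the law of the pseudo-label given $(x_i,r_i)$. Applied to all coordinates, it maps $(\mathbb P,\mathbb U)$ to $(\bar{\mathsf P},\bar{\mathsf U})$.
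- Channel $\mathsf C$ reveals $r_i$ with probability $\lambda/(2\bar g)$ if $r_i=1$, and with probability $\lambda/(2(1-\bar g))$ if $r_i=0$. Otherwise it outputs an erasure.

**One coordinate.** Compare the outputs for the inputs $\mathrm{Ber}(\bar g+\Delta)$ and $\mathrm{Ber}(\bar g)$. Under $\mathsf B$, their total variation distance is at least $2\gamma|\Delta|$, so $1-\mathrm{Aff}\ge\mathrm{TV}^2/2\ge2\gamma^2\Delta^2$. Under $\mathsf C$, their chi-square divergence is at most
$$\frac{\lambda\Delta^2}{2\bar g^2}+\frac{\lambda\Delta^2}{2(1-\bar g)^2}+\frac{\lambda^2\Delta^2}{4\gamma^2(1-\lambda)}\le2\gamma^2\Delta^2,$$
so $1-\mathrm{Aff}\le\gamma^2\Delta^2$. Thus, for every $\Delta$, the affinity under $\mathsf C$ is at least the affinity under $\mathsf B$.

**All coordinates.** Replace $\mathsf B$ by $\mathsf C$ one coordinate at a time. Let $\zeta$ consist of $z$ and the outputs of the other coordinates. The joint affinity is the sum over $\zeta$ of $\sqrt{\mathbb P(\zeta)\mathbb U(\zeta)}$ times the conditional affinity of the remaining output. Given $\zeta$, the input is $\mathrm{Ber}(\bar g)$ under $\mathbb U$ and some Bernoulli variable under $\mathbb P$. Hence no replacement decreases the joint affinity.

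Now suppose that all coordinates use $\mathsf C$. Given $\nu$, under either law, each example is revealed independently with probability $\lambda$. The revealed examples are planted under $\mathbb P$ and null under $\mathbb U$. By a Chernoff bound, fewer than $m(\Lambda)$ are revealed with probability at most $e^{-m(\Lambda)}\le e^{-\Lambda}$. Definition 1 then gives a test with both errors at most $2e^{-\Lambda}$. So the affinity is at most $2\sqrt{2e^{-\Lambda}}\le3e^{-\Lambda/2}$. ∎

### Proof of Lemma 2

Let $\bar\chi(z)$ be the average of $\chi(z,b)$ over $b\in\{\pm1\}^n$. Put $W=\frac12+\frac12\chi/\bar\chi$, with $0/0=1$. By Lemma 1, both $\mathbb E[1-\chi]$ and $\mathbb E\bar\chi$ are at most $3e^{-\Lambda/2}$. Hence, with probability at least $1-9e^{-\Lambda/4}$, we have $\chi\ge\frac12$ and $\bar\chi\le e^{-\Lambda/4}$, and so
$$\log W\ge\Lambda/4-\log4.\tag{4}$$

For each $z$, the function $2^{-n}W(z,\cdot)$ is a positive probability mass function. The chain rule gives $W=\prod_i(1+b_i\psi_i)$, where $\psi_i\in(-1,1)$ depends only on $z$ and $b_1,\dots,b_{i-1}$. Put $A(b,v)=bv-v^2/4$. Since $\log(1+u)\le u-u^2/4$ on $(-1,1]$, we have $\log W\le\sum_iA(b_i,\psi_i)$.

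Take $2n$ examples, and evaluate $W$ on every ordered selection of $n$ of them. By Markov's inequality, with probability at least $1-18e^{-\Lambda/4}$, at least half of the selections satisfy (4). As $W\ge\frac12$ always, the average of $\log W$ is then at least $\Lambda/16$.

Let $\sigma$ range over the choices of a position $i$ and of the examples filling the other $n-1$ positions. Each $\sigma$ makes $\psi_i$ a function $\psi_\sigma$ of the pair $(x,y)$ in position $i$. Let $S_\sigma$ be the sum of $A(b,\psi_\sigma(x,y))$ over the $n+1$ unused examples. The average of $\sum_iA(b_i,\psi_i)$ over selections equals $\frac n{n+1}\mathrm{avg}_\sigma S_\sigma$. Therefore $\mathrm{avg}_\sigma S_\sigma\ge\Lambda/16$ on the event above.

Put $J(\psi)=\mathbb E_{\rm u}[b\psi-\psi^2/8]$. Using $|A(b,v)|\le\frac54|v|$ and $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $\mathbb E_{\rm u}e^{A(b,\psi)/16}\le e^{J(\psi)/16}$. The unused examples are independent of $\psi_\sigma$, so
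$$\mathbb E\exp\big((S_\sigma-(n+1)J(\psi_\sigma))/16\big)\le1 .$$
By Jensen's inequality, this remains true when the exponent is averaged over $\sigma$. Outside a further event of probability $e^{-\Lambda/512}$, we thus have $(n+1)\,\mathrm{avg}_\sigma J(\psi_\sigma)\ge\Lambda/32$.

Output $\psi=\mathrm{avg}_\sigma\psi_\sigma$. The concavity of $J$ gives the claimed bound, and the two failure probabilities sum to at most $e^{-\Lambda/1000}$. ∎

### Proof of Lemma 3

Give each check a weight $W$, initially $\omega$. At round $t$, for each $(x,y)$, consider the continuous function
$$F(v)=\sum_{\text{checks}}W\,\frac{w(x)}{\xi(x)}\,k(x,y,v).$$
Let $\psi_t(x,y)$ be a zero of $F$ in $[-1,1]$ if one exists, and the constant sign of $F$ otherwise. Then $(b-\psi_t)F(\psi_t)\le0$ for both values of $b$.

Multiply each weight by $1+X_t$, where $X_t=(b_t-\psi_t)k_tw/\xi$ on exploration rounds and $X_t=0$ otherwise. The total weight never increases, so $\sum_t\log(1+X_t)\le\log(1/\omega)$. Moreover, $|X_t|\le\frac12$, and $w\le\xi$ gives
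$$\mathbb E_t[X_t-2X_t^2]\ge\mathbb E_{\rm u}\big[w((b-\psi_t)k_t-8k_t^2)\big].$$
Apply (3) to each check with $\delta=\omega T^{-3}$. ∎

## B Proofs in Sections 3.2 and 3.3

### Proof of Lemma 4

Fix the context, and write $g=c_0+c_1f+\rho=c_0'+c_1'f'+\rho'$ for the two regressions, with errors $\Gamma$ and $\Gamma'$. We may assume that both errors are below $\mu^2\varepsilon/(128K)$. Then $\|\rho\|_\infty,\|\rho'\|_\infty\le\mu/8$.

Let $u=e_{\pi_g}+e_{\pi_f}-\frac2K\mathbf 1$. Its entries sum to zero, and $\|u\|_1\le4$. Assumption 3 gives $\langle u,g\rangle\ge\mu$ and $\mu\le\langle u,f\rangle\le2$. Since $|\langle u,\rho\rangle|\le\mu/2$, it follows that $c_1\ge\mu/4$. In the same way, $c_1'\ge\mu/4$.

Let $a=\pi_f$ and $a'=\pi_{f'}$. If $a=a'$, then $d_P=0$ and there is nothing to prove. Otherwise, since $f'(a)\le f'(a')$,
$$c_1d_P+\rho(a)-\rho(a')=g(a)-g(a')\le\rho'(a)-\rho'(a').$$
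By Cauchy–Schwarz, $\mu d_P/4\le2\sqrt{(\Gamma+\Gamma')/\underline p_P}$. Rearranging proves the lemma. ∎

### Proof of Lemma 5

Give each $f\in\mathcal V$ weight one. Let $p_t$ play uniformly with probability $\varepsilon$, and otherwise follow $\pi_f$ with $f$ drawn in proportion to its weight. After seeing $x_t$, multiply the weight of $f$ by $1+X_{t,f}$, where
$$X_{t,f}=\frac{\varepsilon}{4K\,p_t(\pi_f(x_t)|x_t)}\in[0,\tfrac14].$$
The weighted mean of $1/p_t(\pi_f(x_t)|x_t)$ is at most $K/(1-\varepsilon)\le2K$. So the total weight grows by a factor of at most $1+\varepsilon/2$, and $\sum_t\log(1+X_{t,f})\le N\varepsilon/2+\log|\mathcal F|$.

By (3) and a union bound, with probability at least $1-T^{-3}$, every $f$ satisfies $\frac12\sum_t\mathbb E_tX_{t,f}\le N\varepsilon/2+3L\le N\varepsilon$. Take $p=\frac1N\sum_tp_t$ and use the convexity of $u\mapsto1/u$. ∎

### Proof of Lemma 6

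**The tests are valid.** For an open pair, $s_P\le\tilde s_P\le1$ and $\underline p_Pd_P^2\ge\varepsilon s_P/(16K)$. Lemma 4 therefore gives $\Gamma_{g,f}\ge4\eta s^f$ for either member $f$ of $P$. By the normal equations, at every context,
$$\sum_aph=\sum_aphf=0,\qquad\sum_aphg=\eta s^f,\qquad\sum_aph^2\le\frac{\eta s^f}4.\tag{5}$$
Since $p\ge\varepsilon/K$, the last bound implies $|h|\le\frac12$.

If $f=f^\star$, then (2) and (5) show that each factor $1+h\psi_g$ has conditional mean one. At most $2|\mathcal F|^2$ tests target $f^\star$. By Markov's inequality, it is removed with probability at most $2|\mathcal F|^2e^{-4L}\le T^{-3}$.

For the rest of the proof, take $g=f^\star$. Call a tuple $I$ *covered* if $\mathbb E[o_I]\ge\varepsilon/16$.

**Training.** For a covered tuple, the expected number of kept rounds is at least $4n$. So at least $2n$ are kept, except with probability $e^{-n/2}$. They are i.i.d. from the decodable source obtained by reweighting $\mathcal D$ by $o_I$. There are at most $|\mathcal F|^{2B}\le e^{32L/\varepsilon}$ tuples. By Lemma 2 and a union bound, with probability $1-O(T^{-3})$, every covered tuple satisfies
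$$N\,\mathbb E_{\rm u}[o_I(b\psi_{g,I}-\psi_{g,I}^2/8)]\ge N\cdot\frac\varepsilon{16}\cdot\frac\Lambda{64n}=\frac\Lambda{16}.\tag{6}$$

**Merging.** Assume the event of Lemma 3. Its right-hand side is at most $4BL$ for a tuple check and at most $4L$ for a pair check. Fix a covered tuple $I$. Its check gives
$$\sum_t\mathbb E_{\rm u}\big[o_I((b-\psi_t)\psi_{g,I}-\psi_{g,I}^2/16)\big]\le512BL\le\Lambda/32 .$$
Combining this with (6) and $\psi_t\psi_{g,I}\le4\psi_t^2+\psi_{g,I}^2/16$, we get $\sum_t\mathbb E_{\rm u}[o_I\psi_t^2]\ge\Lambda/128$. Since $o_I\le s_I$, some $P\in I$ satisfies
$$\sum_t\mathbb E_{\rm u}[s_P\psi_t^2]\ge\Lambda/128 .$$
The check of this pair gives $\varepsilon\sum_t\mathbb E_{\rm u}[s_P(\frac34\psi_t^2-b\psi_t)]\le128L$. These two bounds and the concavity of $v\mapsto bv-v^2/2$ yield
$$\varepsilon N\,\mathbb E_{\rm u}[s_P(b\psi_g-\psi_g^2/2)]\ge\frac{\varepsilon\Lambda}{512}-128L\ge\frac{2^{17}L}\mu.\tag{7}$$

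**Testing.** Let $X=h\psi_g$ in the test against a member $f$ of $P$. By (2), (5) and then (1),
$$\mathbb E[X-2X^2]\ge\eta\,\mathbb E\Big[s^f\Big(Q_1\psi_g-Q_0\psi_g-\frac{Q_0\psi_g^2+Q_1\psi_g^2}2\Big)\Big]\ge\frac\eta\gamma\,\mathbb E_{\rm u}[s^f(b\psi_g-\psi_g^2/2)].$$
Sum over the two members, and use (7) with $\eta/\gamma=\mu\varepsilon/2^{13}$. For one of the members, $N\,\mathbb E[X-2X^2]\ge8L$. Apply (3) with $\delta=e^{-4L}$ to each of the at most $2|\mathcal F|^2$ tests with $g=f^\star$. Except with probability $T^{-3}$, every such member is removed. ∎

### Proof of Theorem 1

**Empirical means.** Fix an epoch and condition on $p$. For a fixed $\varphi:\mathcal X\to[0,2]$, Chernoff bounds give the following with probability $1-2e^{-\Omega(N\varepsilon)}$: if either $\mathbb E\varphi$ or $\hat{\mathbb E}\varphi$ is at least $\varepsilon/4$, then the two are within a factor of two.

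For pairs with $\mathbb E\tilde s_P\ge\varepsilon/2$, put $s_P^\circ=\varepsilon\tilde s_P/\mathbb E\tilde s_P$, and define $s_I^\circ$ by averaging. Apply the statement to every $\tilde s_P$ and every $\min\{s_I^\circ,s_{I'}^\circ\}$. There are at most $2|\mathcal F|^{4B}$ such functions, and $N\varepsilon\ge64\Lambda$, so the total failure probability is $O(T^{-3})$. On the good event, $s_P$ and $s_P^\circ$ are within a factor of two for every open pair. Thus $\mathbb Es_P\le2\varepsilon$, and
$$\hat{\mathbb E}\min\{s_I,s_{I'}\}\ge\varepsilon/2\quad\Longrightarrow\quad\mathbb E\min\{s_I,s_{I'}\}\ge\varepsilon/16.\tag{8}$$

Assume these events, and those of Lemmas 5 and 6, for all epochs and phases that start by round $T$. For this purpose, imagine the last one run to completion. Their failure contributes $O(1)$ to the regret.

**An epoch has few phases.** Identify $s_I$ with the distribution that has density $s_I/\varepsilon$ with respect to the empirical distribution. Then $\Psi(s_I)$ is a relative entropy, and it lies in $[0,\log(1/\varepsilon)]$.

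Let $s$ and $s'$ be the designs of two consecutive phases. No pair used by $s'$ lost a member in the earlier phase. Lemma 6 and (8) give $\hat{\mathbb E}\min\{s,s'\}<\varepsilon/2$, so the total variation distance between $s$ and $s'$ exceeds $\frac12$. With $\bar s=(s+s')/2$, Pinsker's inequality gives
$$\tfrac12\Psi(s)+\tfrac12\Psi(s')-\Psi(\bar s)=\tfrac12\mathrm{KL}(s\|\bar s)+\tfrac12\mathrm{KL}(s'\|\bar s)\ge\tfrac18 .$$

The function $\bar s$ is a mixture of regions that were open in the earlier phase. Draw a $B$-tuple $I$ i.i.d. from this mixture. Then $s_I(x)$ has mean $\bar s(x)$ and variance at most $\bar s(x)/B$. Bounding relative entropy by chi-square divergence,
$$\mathbb E_I\Psi(s_I)-\Psi(\bar s)=\mathbb E_I\mathrm{KL}(s_I\|\bar s)\le\frac1{\varepsilon B}=\frac1{16}.$$
By the minimality of $s$, we have $\Psi(s)\le\Psi(\bar s)+\frac1{16}$. Hence $\Psi(s')\ge\Psi(s)+\frac18$, and the epoch has at most $1+8\log(1/\varepsilon)$ phases.

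**Survivors are nearly optimal.** At the end of the epoch, take $f\in\mathcal V$ and $P=(f^\star,f)$. This pair is not open, so $\mathbb E\tilde s_P\le2\varepsilon$. Lemma 5 gives $\mathbb E[1/\underline p_P]\le16K$. The regret per round of $\pi_f$ is therefore
$$\mathbb Ed_P\le\mathbb E\tilde s_P+\frac\varepsilon{16K}\mathbb E[1/\underline p_P]\le3\varepsilon .$$

**Summing the regret.** At the start of epoch $\varepsilon$, every surviving greedy policy has regret at most $6\varepsilon$ per round. The uniform part of $p$ adds at most $\varepsilon$, and exploration adds at most $\mathbb E\xi\le3\varepsilon$. So each round costs at most $10\varepsilon$, and the whole epoch costs $O(n\log(1/\varepsilon))$.

Fix $\Lambda_0\ge2$. We may assume $\Lambda_0\le T$, because $m(\Lambda_0)\ge\Lambda_0$. There are $O(\log T)$ epochs with $\Lambda\le\Lambda_0$, and each costs $O(\gamma^{-4}m(\Lambda_0)\log T)$. In all later rounds, $\varepsilon<2^{27}L/(\mu\Lambda_0)$. This proves the main bound. The second claim follows from $m(\Lambda)=O(m_\Phi\Lambda)$ and $\mathbf{Reg}\le T$. ∎

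## C Proof in Section 3.4

### Proof of Theorem 2

Let $R$ be the worst-case regret of an algorithm. The first round alone gives $R\ge\theta/2$. Put $t=\lceil200R/\theta\rceil$, so that $t\le202R/\theta$. If $t>T$, we are done. Otherwise we build a refuter.

Pick $j\in\{1,2\}$ uniformly, and simulate $t$ rounds as follows. Take an example $(x,y,r)$, draw the algorithm's action $a$ given its history and $x$, and draw $r'\sim\mathrm{Ber}(\theta\,\mathbb 1\{a=j\})$. If $r'=r$, append $(x,a,y)$ to the history. Otherwise discard the attempt. Call the run *successful* if action $j$ is played in more than half of the $t$ rounds.

Under a planted law, an attempt is kept with probability $\frac12$, whatever $(x,a,r')$ is. The simulation is then an exact IGL interaction with $f^\star=\theta e_j$. The expected number of other actions is at most $R/\theta\le t/200$, so the run succeeds with probability at least $0.99$.

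Under a null law, an attempt is kept with probability $\frac12$, whatever $(x,y,a,r')$ is. The history is then independent of $j$, so the run succeeds with probability at most $\frac12$.

Make three independent runs, which use $6t$ examples in expectation. Accept if all three succeed within $60t$ examples in total. The two error probabilities are at most $0.03+0.1$ and $1/8$, both below $e^{-2}$. Hence $m_\Phi\le60t=O(R/\theta)$. ∎

## D Proofs in Section 4

### Proof of Proposition 1

For a class of VC dimension $d$, accept if some decoder fits all $n$ labels. Planted laws always pass. By Sauer's lemma, null laws pass with probability at most $2^{-n}\sum_{i\le d}\binom ni$. This is at most $e^{-\Lambda}$ for a suitable $n=O(d+\Lambda)$.

For private thresholds, $(2r-1)y$ has mean at least $\frac12$ under a planted law and mean zero under a null law. Hoeffding's inequality gives the claim.

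For lookup tables, let $Z$ be $n$ minus the number of distinct tokens. Accept if $Z\ge2\Lambda$ and equal tokens have equal labels. A null law passes with probability at most $2^{-2\Lambda}$. A planted law fails only if $Z<2\Lambda$.

Since $Z$ cannot decrease when examples are added, we may use $\mathrm{Poisson}(n/2)$ examples instead, at a cost of $e^{-n/6}$ in probability. The token counts $N_z$ are then independent Poisson variables whose means $\lambda_z$ sum to $n/2$, and $Z=\sum_z(N_z-1)_+$. For an absolute constant $c>0$,
$$\mathbb Ee^{-(N_z-1)_+}\le e^{-c\min\{\lambda_z,\lambda_z^2\}}.$$
For $\lambda_z\le4$, this follows from $\Pr[N_z\ge2]=\Omega(\lambda_z^2)$. For $\lambda_z>4$, it follows from $\mathbb Ee^{1-N_z}\le e^{-\lambda_z/4}$. By Cauchy–Schwarz, $\sum_z\min\{\lambda_z,\lambda_z^2\}\ge\min\{n/4,n^2/(16D)\}$. Markov's inequality for $e^{-Z}$ now shows that $n=O(\sqrt{D\Lambda}+\Lambda)$ suffices. ∎

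### Proof of Theorem 3

Fix $\theta<u<u'<\min\{1,\alpha/2\}$ with $u$ rational. Constants in this proof depend only on $u$ and $u'$.

**Private thresholds.** A context consists of a uniform row $i\in[G]$ and a uniform user. Each row independently has reward vector $(u+\Delta,u,0,\dots,0)$ or $(u,u+\Delta,0,\dots,0)$, with equal probability, where $\Delta\le u'-u$. The feedback is $y=\beta(x)+r$. The thresholds are i.i.d. with law $\omega(j)=\frac2M\sin^2(\pi j/M)$ on $[M-1]$.

With enough users, the probability of a repeated context is arbitrarily small. We may therefore treat the threshold as freshly drawn in each round. Since $\sum_j(\sqrt{\omega(j)}-\sqrt{\omega(j-1)})^2\le2\pi^2/M^2$, changing a mean reward between $u$ and $u+\Delta$ changes the feedback law by $O(\Delta^2/M^2)$ in chi-square divergence. Switching one row thus changes the law of the transcript by $O(\Delta^2T/(GM^2))$ in relative entropy.

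Take $\Delta=c\min\{1,M\sqrt{G/T}\}$, with $c$ small enough that the total variation distance is at most $\frac12$. In every round, the best action is then missed with average probability at least $\frac14$. The regret is $\Omega(\Delta T)$.

**Lookup tables.** For $M=2$, the construction above uses the two tokens $y=1+r$. This gives the term $\min\{T,\sqrt{GT}\}$.

For the other term, let $q\ge2$ be an integer such that $uq$ is an integer. Put
$$R=\min\{T,(DGT)^{1/3}\},\quad S=\frac{R^2}{GT},\quad J=\Big\lfloor\frac TR\Big\rfloor,\quad H=\Big\lfloor\frac{S^2}q\Big\rfloor,\quad n=\Big\lceil\frac{\sqrt H}4\Big\rceil .$$
If $S<8q$, the first term is already $\Omega(R)$. So assume $S\ge8q$.

Contexts are uniform on $[G]\times[J]$. Each context owns $H$ blocks of $q$ tokens, for a total of $GJHq\le R^3/(GT)\le D$ tokens. In each block, an independent uniformly random set of $uq$ tokens means success. The feedback picks a uniform block of the context, and then a uniform token of that block with the correct meaning.

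Independently for each row, with probability $\frac12$ no context is special, and otherwise one uniformly chosen context is special. Ordinary contexts have reward vector $(u,0,\dots,0)$, and special ones have $(u,u',0,\dots,0)$. Thus $|\mathcal F|=(J+1)^G$.

Fix a row $i$. Let $\mathbb P_0$ be the law of the transcript when the row has no special context, and $\mathbb P_j$ the law when $(i,j)$ is special. Both average over all other random choices. Let $N_j$ count the plays of actions other than $1$ at $(i,j)$. If $\mathbb E_0\sum_jN_j\ge Jn/8$, the row costs $\Omega(Jn)=\Omega(R/G)$ under $\mathbb P_0$.

Otherwise, let $E_j$ be the event that

- $N_j<n$,
- these $N_j$ plays fall in distinct blocks, and
- the context $(i,j)$ appears at least $\lfloor R/G\rfloor$ times.

On average over $j$, the first condition fails with $\mathbb P_0$-probability at most $\frac18$. The first $n-1$ such plays collide with probability at most $\frac1{32}$. The number of appearances is binomial with mean at least $R/G$, so the third condition holds with probability at least $\frac12$. Hence the average of $\mathbb P_0(E_j)$ is at least $\frac14$.

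Within a block, action $1$ produces each token with probability $1/q$, whatever the success set is. A single play of another action does the same after averaging over the success set. So every transcript in $E_j$ is equally likely under $\mathbb P_0$ and $\mathbb P_j$. On $E_j$, the regret under $\mathbb P_j$ is at least $(u'-u)(\lfloor R/G\rfloor-n)$. This is $\Omega(R/G)$, because $n\le S/4+1$ and $16\le S\le R/G$.

In both cases the row has Bayesian regret $\Omega(R/G)$. Summing over the rows completes the proof. ∎

### Proof of Theorem 4

Use one context and the reward vectors
$$f=(\theta,0,\tfrac\theta2,\dots,\tfrac\theta2),\qquad f'=(0,\theta,\tfrac\theta2,\dots,\tfrac\theta2).$$
Both satisfy Assumption 3, since $K\theta/2\le\alpha$.

Let $q=\lceil2/\theta\rceil$. On $q$ symbols, let $\kappa_1$ be a point mass. Let $\kappa_0$ be a distribution on the other symbols with $\|\kappa_0\|_2^2=\theta/(2-\theta)$, which exists by the choice of $q$. Make $H=\lfloor D/q\rfloor$ blocks, and permute the symbols of each block independently and uniformly at random. Given reward $r$, the feedback picks a uniform block and draws from its permuted copy of $\kappa_r$.

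Under $f$, action $a$ has within-block law $P_a=f(a)\kappa_1+(1-f(a))\kappa_0$ before permutation. We have
$$\|P_1\|_2^2=\theta^2+(1-\theta)^2\|\kappa_0\|_2^2=\|P_2\|_2^2,\qquad P_a=\tfrac12(P_1+P_2)\ \text{ for }a\ge3 .$$
Passing to $f'$ swaps $P_1$ and $P_2$, so it preserves every inner product $\langle P_a,P_{a'}\rangle$.

After averaging over the permutation, one draw from a block is uniform, and the joint law of two draws depends only on this inner product. Therefore every transcript that uses no block three times is equally likely under $f$ and $f'$. For $T\le H^{2/3}$, these transcripts have total probability at least $1-\binom T3/H^2\ge\frac12$.

The regrets of any action under $f$ and $f'$ sum to $\theta$. So one of the two functions gives expected regret at least $\theta T/4$. Finally, Proposition 1 gives $m_\Phi=O(\sqrt D)$. ∎
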